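\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\nn}{\mathfrak n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
\textbf{CAN ONE HEAR THE INDEX\\ OF A LINEAR DESCRIPTOR EQUATION?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We count the small singular values of the mapping $\oD x=(\frac d{dt}Fx-C(t)x,\,Fx(a))$ in $\mathbb L_2$, where $F$ is rectangular and $C$ is smooth. Suppose that the derivative arrays of the system have constant ranks. We prove that the number of small singular values exceeding $\e$ is a sum of explicit positive multiples of $\e^{-1/\nu}$, one for each size $\nu+1\ge2$ of nilpotent block, plus a remainder that is $O(\e^{-\delta})$ for every $\delta>0$. The remainder is bounded if $C$ is analytic or the system has full rank. Under the constant rank assumption, the singular values therefore determine the index whenever it exceeds one.

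For $F=\diag(I,0)$ we obtain a parallel expansion for the Riccati equation of Tikhonov regularization. The rank assumption cannot be dropped: a polynomial system of index two away from one singular point has the same Riccati expansion as a constant system of index five.

\subsection*{Introduction}
The descriptor system
\begin{equation}\label{eq:sys}
\frac d{dt}Fx(t)-C(t)x(t)=f(t),\qquad Fx(a)=f_0
\end{equation}
is ill-posed in $\mathbb L_2$ when solving it requires differentiation of $f$. The number of differentiations is measured by the \textbf{index}. For constant coefficients this is the size of the largest nilpotent block of the Kronecker form. For variable coefficients it is defined through rank conditions. Est\'evez Schwarz, Lamour and M\"arz~\cite{elm} proved that the usual definitions agree for regular systems.

Zhuk~\cite{zhuk} attached to~\eqref{eq:sys} a closed mapping $\oD$, studied its \textbf{Tikhonov regularization}, and gave a sufficient condition for its range to be closed. In his first example the range is not closed. There the regularized problem is solved by a Riccati equation and an auxiliary function $q$, which grows exponentially in $1/\e$ as the parameter $\e$ tends to zero. For sufficiently smooth regular systems of index greater than one the range is never closed, and the inverse contains derivatives; see Hanke and M\"arz~\cite[Section 3]{hm}. These results do not describe the spectrum of $\oD^*\oD$ near zero, and they do not explain the growth of $q$.

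The closest quantitative results come from other subjects. Jameson and O'Malley~\cite{jo} and Kwakernaak~\cite{kw} studied \textbf{cheap control} of constant systems, where the closed-loop poles escape to infinity at rates $\e^{-1/\nu}$. The same exponents appear below. Kozhevnikov~\cite{koz} diagonalized elliptic systems of mixed order on closed manifolds modulo smoothing operators and deduced eigenvalue asymptotics. We share with his work the principle that each order produces its own series of eigenvalues. Blazhko and Wojtylak~\cite{bw} detect Kronecker blocks of size two in a constant pencil from the eigenvalues of its perturbations.

Here the coefficients vary in time, $\oD$ may have infinite-dimensional kernel and cokernel, and the index turns out to sit in the \emph{smallest} term of the expansion. The error must therefore be smaller than every term. To our knowledge no such expansion has been obtained for descriptor systems.

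\subsection*{Problem statement}
Let $F$ be a real $m\times n$ matrix of rank $r$, and let $C$ be a real smooth (that is, $C^\infty$) matrix function on a compact interval $[a,b]$. Put
$$
Lx=\frac d{dt}Fx-Cx,\qquad \oD x=(Lx,Fx(a))\in\mathbb L_2^m\times\mathbb R^m
$$
for $x\in\mathbb L_2^n$ with $Fx\in\mathbb W_2^1$. By~\cite[Theorem 1]{zhuk}, $\oD$ is closed and densely defined, and its adjoint and the domain of the adjoint are given by
\begin{equation}\label{eq:adj}
\begin{gathered}
\oD^*(z,z_0)=-\frac d{dt}F^*z-C^*z,\\
F^*z\in\mathbb W_2^1,\quad F^*z(b)=0,\quad F^*z(a)=F^*z_0 .
\end{gathered}
\end{equation}
Spaces are complexified when necessary. The letter $c$ denotes constants independent of $\e$.

Fix a small $\e_0>0$. \emph{Let $N(\e)$ be the dimension of the spectral subspace of $|\oD|=(\oD^*\oD)^{1/2}$ for the interval $(\e,\e_0]$.} Tikhonov regularization damps a mode with singular value $\sigma$ by the factor $\sigma^2/(\sigma^2+\e^2)$, so $N(\e)$ counts the unstable modes that it retains.

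The structure of~\eqref{eq:sys} at a point $t$ can be described without a canonical form. For $\nu\ge0$ let $\mathcal X_\nu(t)$ consist of all smooth $x$ with $Fx(t)=0$ and $(Lx)^{(j)}(t)=0$ for $0\le j<\nu$. Set
$$
X_\nu(t)=\{x(t):x\in\mathcal X_\nu(t)\},\quad
Y_\nu(t)=\{(Lx)^{(\nu)}(t):x\in\mathcal X_\nu(t),\ x(t)=0\}.
$$
Sending $x(t)$ to the orthogonal projection of $(Lx)^{(\nu)}(t)$ onto $Y_\nu(t)^\perp$ gives a well-defined linear map
$$
M_\nu(t):X_\nu(t)\to Y_\nu(t)^\perp,\qquad d_\nu(t):=\rank M_\nu(t).
$$
We say that the system has \textbf{constant ranks} if no $d_\nu$ depends on $t$. This is equivalent to the usual assumption that all derivative arrays have constant rank (Remark~\ref{r:array}). We shall see that then $r+\sum d_\nu\le\min(m,n)$. If equality holds, the system has \textbf{full rank}. Its \textbf{index} is $\mu=1+\max\{\nu:d_\nu>0\}$, with $\mu=0$ if all $d_\nu$ vanish.

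For instance, the chain
\begin{equation}\label{eq:chain}
Lx=(\dot x_1-x_2,\ \dots,\ \dot x_\nu-x_{\nu+1},\ \omega^\nu x_1),\qquad\omega>0,
\end{equation}
has $M_\nu=\omega^\nu$, and its other maps $M_j$ vanish. All the maps vanish if $F$ is injective or surjective. Hence, for constant $C$, the number $d_\nu$ counts the nilpotent Kronecker blocks of size $\nu+1$.

\emph{We ask whether the function $N$ determines the index.}

\subsection*{Small singular values of $\oD$.}
For $\nu\ge1$ put
$$
\omega_\nu=\int_a^b\tr|M_\nu(t)|^{1/\nu}\,dt .
$$
The integrand is the sum of the $\nu$-th roots of the singular values of $M_\nu(t)$.

\begin{thm}\label{t:1}
Let $C$ be smooth and let the system have constant ranks. If $\e_0$ is small enough, then $N(\e)$ is finite and, as $\e\to0$,
\begin{equation}\label{eq:weyl}
N(\e)=\frac1\pi\sum_{\nu=1}^{\mu-1}\omega_\nu\,\e^{-1/\nu}+\rho(\e),
\end{equation}
where $\rho(\e)=O(\e^{-\delta})$ for every $\delta>0$. If, in addition, $C$ is real-analytic on $[a,b]$ or the system has full rank, then $\rho(\e)=O(1)$.
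\end{thm}

\begin{rem}
Under these assumptions $\omega_\nu>0$ exactly when $d_\nu>0$. So $N$ determines all block sizes greater than one, and in particular $\max(\mu,1)$. The leading term sees only the smallest of these sizes. Thus the decay rate of the singular values, which is the customary degree of ill-posedness, does not determine the index.

Direct sums of chains~\eqref{eq:chain} realize every finitely supported sequence $\omega_\nu\ge0$, with any positive numbers of blocks of the sizes that occur. So the multiplicities $d_\nu$ cannot be recovered from the coefficients in~\eqref{eq:weyl}.
\end{rem}

To prove the theorem we reduce $\oD$ to a Volterra operator and factor that operator. We then show that the outer factors change the count by a bounded amount.

For a bounded operator $A$ let $\nn(s;A)$ be the least rank of an operator $A'$ with $\|A-A'\|\le s$. For compact $A$ this is the number of singular values exceeding $s$. We have $\nn(s;A^*)=\nn(s;A)$ and
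\begin{equation}\label{eq:fan}
\nn(s+s';A+B)\le\nn(s;A)+\nn(s';B),\quad
\nn(ss';AB)\le\nn(s;A)+\nn(s';B).
\end{equation}
Let $Ju(t)=\int_a^tu(s)\,ds$. Since $\nn(s;J)=O(1/s)$, we get $\nn(s;J^l)=O(s^{-1/l})$.

Denote by $\cA$ the class of operators $G=\gamma+\alpha J\beta$, where $\alpha,\beta,\gamma$ are smooth matrix functions of any compatible sizes. Since $\alpha J\beta$ is compact, $G$ determines its \emph{leading coefficient} $[G]:=\gamma$.

\begin{lem}\label{l:alg}
The class $\cA$ is closed under sums and products, and $[GH]=[G][H]$. For $G\in\cA$:

(a) if $[G]$ is everywhere invertible, then $G$ is invertible and $G^{-1}\in\cA$;

(b) if $[G]=0$, then $G=HJ$ with $H\in\cA$;

(c) $GJ=JG'$ and $JG=G''J$ with $G',G''\in\cA$ and $[G']=[G'']=[G]$;

(d) modulo finite rank, $G^*$ is an element of $\cA$ with leading coefficient $[G]^*$.
\end{lem}
\begin{proof}
Integration by parts gives $J\dot\gamma J=\gamma J-J\gamma$. This proves the claim on products. It also gives $\alpha J\beta=(\alpha\beta-\alpha J\dot\beta)J$, which is (b). The same identity proves (c) for multiplication operators, and these generate $\cA$ together with $J$. For (a), use $(I+\alpha J\beta)^{-1}=I-\alpha\Psi J\Psi^{-1}\beta$, where $\dot\Psi=-\beta\alpha\Psi$ and $\Psi(a)=I$. Finally, $J+J^*$ has finite rank, which gives (d).
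\end{proof}

We also use a standard fact. \emph{A smooth matrix function of constant rank can be brought to the form $\diag(H,0)$, with $H$ positive definite, by smooth orthogonal factors on the left and right. The factors are analytic if the function is.} Indeed, the orthogonal projectors $\Pi$ onto its kernel and cokernel are smooth. The equation $\dot W=(\dot\Pi\Pi-\Pi\dot\Pi)W$ provides adapted orthonormal frames~\cite[II.4.2]{kato}, and one finishes by polar decomposition.

Assume that $d_0$ is constant. Constant orthogonal changes of coordinates give $F=\diag(\Sigma,0)$ with $\Sigma$ invertible. Then $-M_0$ is the lower right block of $C$, and we apply the fact above to this block. The singular values of $\oD$ and of the maps $M_\nu$ are unchanged, and we arrive at $x=(x_1,x_2,u)$ and $Lx=(f_1,f_2,g)$, where
\begin{equation}\label{eq:three}
\begin{gathered}
f_1=\Sigma\dot x_1-C_{11}x_1-C_{12}x_2-C_{13}u,\\
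f_2=-C_{21}x_1-C_{22}x_2,\qquad g=-C_{31}x_1
\end{gathered}
\end{equation}
and $C_{22}$ is invertible. Discard the zero components of $Fx(a)$ and put $v=(x_1,x_2)$. Then
$$
\oD(v,u)=(Tv+Bu,\ Ev),\qquad Tv+Bu=(f_1,f_2,\Sigma x_1(a)),\quad Ev=g .
$$
The operators $B$ and $E$ are bounded. Eliminating $x_2$ and using variation of constants, we see that $T$ has a bounded inverse. We also see that $T^{-1}B$ lies in $\cA$ with leading coefficient zero. The same holds for $ET^{-1}$, apart from its finite-rank dependence on the initial value. Put
$$
\begin{gathered}
K=-ET^{-1}B,\qquad \widetilde K=W_2^{-1/2}KW_1^{-1/2},\\
W_1=I+(T^{-1}B)^*T^{-1}B,\qquad W_2=I+ET^{-1}(ET^{-1})^* .
\end{gathered}
$$
Thus $K$ maps $u$ to $g$ when $f_1=0$, $f_2=0$ and $x_1(a)=0$. It lies in $\cA$, and $[K]=0$.

\begin{lem}\label{l:red}
If $d_0$ is constant and $\e_0$ is small, then for $0<\e<\e_0$
$$
\nn(\e+c\e^2;\widetilde K)-c\le N(\e)\le\nn(\e-c\e^2;\widetilde K).
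$$
In particular $N(\e)=O(1/\e)$.
\end{lem}
\begin{proof}
The positive spectrum of $|\oD|$ coincides, with multiplicities, with that of the self-adjoint operator $\mathbf D(x,z)=(\oD^*z,\oD x)$. Write $z=(y,g)$ and group the variables as $(v,y)$ and $(u,g)$. Then
$$
\mathbf D=\begin{pmatrix}\mathbf T&\mathbf B\\ \mathbf B^*&0\end{pmatrix},\qquad
\mathbf T(v,y)=(T^*y,Tv),\quad \mathbf B(u,g)=(E^*g,Bu).
$$
Let $0<\sigma\le\e_0<\frac12\|T^{-1}\|^{-1}$. The Schur complement of $\mathbf T-\sigma$ in $\mathbf D-\sigma$ is
$$
\mathbf S(\sigma)=-\sigma-\mathbf B^*(\mathbf T-\sigma)^{-1}\mathbf B=\mathbf K-\sigma\mathbf W(\sigma),
$$
where $\mathbf K(u,g)=(K^*g,Ku)$ and $\mathbf W(\sigma)=I+\mathbf B^*\mathbf T^{-1}(\mathbf T-\sigma)^{-1}\mathbf B\ge I$. The operators $\mathbf D-\sigma$ and $\mathbf S(\sigma)$ are invertible simultaneously and have kernels of equal dimension.

Since $\mathbf K$ is compact, the essential spectrum of $\mathbf S(\sigma)$ lies in $(-\infty,-\sigma]$. Moreover $\frac d{d\sigma}\mathbf S\le-I$, so the max-min values of $\mathbf S(\sigma)$ are continuous and strictly decreasing. Counting their zeros gives
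$$
N(\e)=n_+(\mathbf S(\e))-n_+(\mathbf S(\e_0)),
$$
where $n_+$ is the number of positive eigenvalues. Finally, $\mathbf W(0)=\diag(W_1,W_2)$, so $n_+(\mathbf K-s\mathbf W(0))=\nn(s;\widetilde K)$. The lemma follows from $(1-c\e)\mathbf W(0)\le\mathbf W(\e)\le(1+c\e)\mathbf W(0)$.
\end{proof}

The next lemma is a version of Silverman's structure algorithm~\cite{sil}, carried out with orthogonal leading coefficients so that metric information is kept.

\begin{lem}\label{l:fac}
Let $l\ge1$ and let $d_0,\dots,d_{l-1}$ be constant. Then
\begin{equation}\label{eq:fac}
K=U\diag(H_1J,\ H_2J^2,\ \dots,\ H_{l-1}J^{l-1},\ SJ^l)\,V
\end{equation}
with $U,V,H_\nu,S\in\cA$. Here $[U]$ and $[V]$ are orthogonal, and $[H_\nu](t)$ is a positive definite $d_\nu\times d_\nu$ matrix whose eigenvalues are the nonzero singular values of $M_\nu(t)$. In every such factorization, $[S](t)$ equals $M_l(t)$ up to isometries.
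\end{lem}
\begin{proof}
We first prove the last statement. Fix $t$ and let $\tau$ be the time measured from $t$. If $t<b$, restriction to functions supported in $[t,b]$ shows that~\eqref{eq:fac} remains true when $J$ means integration from $t$. The resulting identities between Taylor coefficients at $t$ depend continuously on $t$, so they also hold at $t=b$. An element $G\in\cA$ with invertible $[G]$ acts bijectively on Taylor series. It preserves the order of vanishing and multiplies the first nonzero coefficient by $[G](t)$.

By~\eqref{eq:three}, a function $x$ with $x_1(t)=0$ is determined by $u,f_1,f_2$, which are arbitrary. If $f_1,f_2=O(\tau^l)$, then
\begin{equation}\label{eq:jet}
x(t)=(0,0,u(t)),\qquad g=Ku+O(\tau^{l+1}).
\end{equation}
Write $Vu=(w_1,\dots,w_{l-1},w_*)$. Then $Ku=O(\tau^l)$ if and only if $w_\nu=O(\tau^{l-\nu})$ for all $\nu<l$. In that case, at the point $t$,
$$
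\begin{gathered}
u=[V]^{-1}(0,\dots,0,w_*),\\
(Ku)^{(l)}=[U]\bigl([H_1]w_1^{(l-1)},\ \dots,\ [H_{l-1}]\dot w_{l-1},\ [S]w_*\bigr).
\end{gathered}
$$
Hence $Y_l(t)=\mathbb R^{r+d_0}\oplus[U](t)(\mathbb R^{d_1+\dots+d_{l-1}}\oplus0)$, and in orthonormal coordinates $M_l(t)$ is the map $w_*(t)\mapsto[S](t)w_*(t)$.

Existence is proved by induction. For $l=1$ it is Lemma~\ref{l:alg}(b). Suppose that~\eqref{eq:fac} holds and $d_l$ is constant. Then $[S]$ has constant rank $d_l$. After multiplication by smooth orthogonal factors, $S$ becomes
$$
\begin{pmatrix}H&S_{12}\\S_{21}&S_{22}\end{pmatrix}=
\begin{pmatrix}I&0\\S_{21}H^{-1}&I\end{pmatrix}
\begin{pmatrix}H&0\\0&S_{22}-S_{21}H^{-1}S_{12}\end{pmatrix}
\begin{pmatrix}I&H^{-1}S_{12}\\0&I\end{pmatrix}
$$
with $[H]>0$ and $[S_{ij}]=0$. Both triangular factors have leading coefficient $I$. By Lemma~\ref{l:alg}(b), $S_{22}-S_{21}H^{-1}S_{12}=S'J$ with $S'\in\cA$. Moving the right factors through $J^l$ by Lemma~\ref{l:alg}(c), we obtain~\eqref{eq:fac} for $l+1$ with $H_l=H$.
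\end{proof}

\begin{rem}\label{r:array}
The derivative array of order $l$ is the matrix of the map $(\dot x,\dots,x^{(l+1)})(t)\mapsto(Lx,\dots,(Lx)^{(l)})(t)$ for $x(t)=0$. Its rank is $\sum_{j\le l}\dim Y_j(t)$. We have $\dim Y_0=r$ and $\dim Y_1(t)=r+d_0(t)$. If $d_0,\dots,d_{l-1}$ are constant, the computation above, with $u(t)=0$ and $Ku=O(\tau^{l+1})$, gives $\dim Y_{l+1}(t)=\dim Y_l(t)+d_l(t)$. By induction, all $d_\nu$ are constant if and only if all derivative arrays have constant rank.
\end{rem}

We come to the main estimate. Let $P_\nu(t)$ be smooth positive definite matrices, given for finitely many $\nu\ge1$. Put
$$
\Theta_\nu=\tfrac i2P_\nu^{1/2}(J-J^*)P_\nu^{1/2},\qquad
\Lambda=\diag\bigl(-i\Theta_1,\ (-i\Theta_2)^2,\ \dots,\ 0\bigr).
$$
The last block may be rectangular or absent. Note that $-i\Theta_\nu=P_\nu^{1/2}JP_\nu^{1/2}$ modulo finite rank.

\begin{lem}\label{l:count}
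Let $\widetilde U,\widetilde V$ be bounded and boundedly invertible. Suppose that, modulo finite rank, each of $\widetilde U^*\widetilde U-I$ and $\widetilde V\widetilde V^*-I$ has the form $GJ$ with $G$ bounded. Then
$$
\nn(\e;\widetilde U\Lambda\widetilde V)=\frac1\pi\sum_\nu\e^{-1/\nu}\int_a^b\tr P_\nu\,dt+O(1).
$$
\end{lem}
\begin{proof}
\emph{Step 1: the spectrum of $\Theta_\nu$.} This operator is compact, self-adjoint and injective. The function $P_\nu^{1/2}y$ is an eigenfunction with eigenvalue $1/\lambda$ exactly when
$$
\dot y=i\lambda P_\nu y,\qquad y(b)=-y(a).
$$
Let $\Omega(t,\lambda)$ be the fundamental matrix with $\Omega(a,\lambda)=I$. It is unitary for real $\lambda$, and
$$
-i\,\Omega^{-1}\partial_\lambda\Omega\big|_{t=b}=\int_a^b\Omega^*P_\nu\Omega\,dt>0 .
$$
So the eigenvalues of $\Omega(b,\lambda)$ can be written as $e^{i\theta_j(\lambda)}$ with continuous, strictly increasing $\theta_j$ and $\theta_j(0)=0$. By Liouville's formula, $\sum_j\theta_j=\lambda\int\tr P_\nu$. Counting the passages through $-1$ gives, with multiplicities,
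\begin{equation}\label{eq:model}
\#\{\lambda:|\lambda|\le\xi\}=\frac\xi\pi\int_a^b\tr P_\nu\,dt+O(1).
\end{equation}

\emph{Step 2: a weight that commutes with $\Lambda$.} Let $\e<1$ and $h_\nu=\e^{1/\nu}$. Label the zero block by $\nu=\infty$ and put $h_\infty=1$. Then $h_\nu$ increases with $\nu$.

Let $A$ be $\widetilde U^*\widetilde U$, $\widetilde V\widetilde V^*$, or the inverse of one of them. Since $A^{-1}-I=-A^{-1}(A-I)$, in all four cases $A-I$ has the form $GJ$ modulo finite rank. By Lemma~\ref{l:alg}, $P_\nu^{1/2}JP_\nu^{1/2}=HJ$ with $H$ invertible. Write $w=\sum w_\nu$ for the decomposition into blocks. It follows that
$$
\|(A-I)w_\nu\|\le c\|\Theta_\nu w_\nu\|\qquad(\nu<\infty)
$$
for all $w$ in a closed subspace of finite codimension that does not depend on $\e$. For finite $\nu$ and $\nu\le\nu'\le\infty$ this yields
$$
|((A-I)w_\nu,w_{\nu'})|\le c\bigl(h_\nu^{-1}\|\Theta_\nu w_\nu\|^2+h_{\nu'}\|w_{\nu'}\|^2\bigr).
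$$
The terms with $\nu>\nu'$ are covered because $A$ is self-adjoint. The term with $\nu=\nu'=\infty$ is at most $c\|w_\infty\|^2$. So on that subspace $(Aw,w)\le(\Xi w,w)$, where, for a suitable constant $c_0$,
$$
\Xi=\bigoplus_{\nu<\infty}\bigl(1+c_0h_\nu+c_0h_\nu^{-1}\Theta_\nu^2\bigr)\ \oplus\ (1+c_0).
$$
We use the same symbol $\Xi$ in the domain and in the target space of $\Lambda$.

\emph{Step 3: counting.} By Step 2, $\nn(1;\cdot)$ is bounded uniformly in $\e$ for each of the operators
$$
\widetilde U\Xi^{-1/2},\qquad \Xi^{-1/2}\widetilde U^{-1},\qquad \Xi^{-1/2}\widetilde V,\qquad \widetilde V^{-1}\Xi^{-1/2}.
$$
Hence~\eqref{eq:fan} gives
$$
\nn(\e;\Xi^{-1/2}\Lambda\Xi^{-1/2})-c\le\nn(\e;\widetilde U\Lambda\widetilde V)\le\nn(\e;\Xi^{1/2}\Lambda\Xi^{1/2})+c .
$$
Fix a block $\nu$ and an eigenvalue $1/\lambda$ of $\Theta_\nu$. Write $h=h_\nu$ and $s=h|\lambda|$. The corresponding singular value of $\Xi^{\pm1/2}\Lambda\Xi^{\pm1/2}$ is
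$$
\e\,s^{-\nu}\,(1+c_0h+c_0h/s^2)^{\pm1}.
$$
With the plus sign it can exceed $\e$ only if $s\le1+2c_0h$, that is, $|\lambda|\le h^{-1}+2c_0$.

With the minus sign it exceeds $\e$ whenever $s+c_0h+c_0h/s<1$. For small $h$ this inequality holds at $s=4c_0h$ and at $s=1-4c_0h$, and by convexity between them. So all $\lambda$ with $4c_0\le|\lambda|\le h^{-1}-4c_0$ are counted. Now apply~\eqref{eq:model}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
The block sizes in~\eqref{eq:fac} show that $r+\sum d_\nu\le\min(m,n)$, so $\mu$ is finite. Take $l=\max(\mu,1)$ in~\eqref{eq:fac} and put $Z=SJ^l$. Since $d_j=0$ for all $j\ge l$, we may apply the last statement of Lemma~\ref{l:fac} and Lemma~\ref{l:alg}(b) repeatedly, without changing $U$ and $V$. This shows that $Z\in\cA J^j$ for every $j$. Therefore $\nn(s;Z)=O(s^{-\delta})$ for every $\delta>0$.

If the system has full rank, then $Z$ has no rows or no columns. If $C$ is analytic, all our constructions preserve analyticity. Then $Z=\alpha J\beta$ has an analytic kernel $\alpha(t)\beta(s)$ that vanishes to infinite order on the diagonal. In both cases $Z=0$.

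Put $P_\nu=[H_\nu]^{1/\nu}$, so that $\int\tr P_\nu=\omega_\nu$. By Lemma~\ref{l:alg},
$$
H_\nu J^\nu=H'_\nu\,(P_\nu^{1/2}JP_\nu^{1/2})^\nu,\qquad H'_\nu\in\cA,\quad[H'_\nu]=I .
$$
Absorb the factors $H'_\nu$ into $U$, and set $\widetilde U=W_2^{-1/2}U$ and $\widetilde V=VW_1^{-1/2}$. Modulo finite rank,
$$
\widetilde K=\widetilde U\Lambda\widetilde V+\widetilde U\diag(0,Z)\widetilde V .
$$
By Lemma~\ref{l:alg}(a),(d), the operators $\widetilde U^*\widetilde U=U^*W_2^{-1}U$ and $\widetilde V\widetilde V^*=VW_1^{-1}V^*$ are, modulo finite rank, elements of $\cA$ with leading coefficient $I$. By Lemma~\ref{l:alg}(b) they satisfy the hypothesis of Lemma~\ref{l:count}.

Replacing $\e$ by $\e+O(\e^2)$ changes each $\e^{-1/\nu}$ by $O(1)$. So Lemmas~\ref{l:red} and~\ref{l:count}, together with the first inequality in~\eqref{eq:fan} for $s'=\e^2$, give~\eqref{eq:weyl} with $|\rho(\e)|\le c+\nn(\e^2/c;Z)$.
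\end{proof}

\subsection*{Regularization of $\oD$ and the Riccati equation.}
As in~\cite[Theorem 3]{zhuk}, let
$$
F=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad
C(t)=\begin{pmatrix}C_1&C_2\\C_3&C_4\end{pmatrix},\qquad Q=(\e^2I+C_4^*C_4)^{-1}.
$$
Put
$$
A=C_1-C_2QC_4^*C_3,\quad \Gamma=I+C_2QC_2^*,\quad R=\e^2I+C_3^*(I-C_4QC_4^*)C_3 .
$$
Since $\Gamma$ and $R$ are positive definite, the Riccati equation of the regularized problem,
$$
\dot k=Ak+kA^*+\Gamma-kRk,\qquad k(a)=I,
$$
has a positive definite solution on $[a,b]$. Set
$$
q(t,\e)=\exp\int_a^t\tr(Rk)\,ds .
$$
In~\cite[Example 1]{zhuk} this is the function denoted by the same letter. Its definition involves no derivatives of $C$ and no rank decisions.

\begin{thm}\label{t:2}
Let $F=\diag(I_r,0)$, let $C$ be smooth and let the system have constant ranks. Then for every $\delta>0$
$$
\log q(b,\e)=\sum_{\nu=1}^{\mu-1}\frac{\omega_\nu}{\sin\frac\pi{2\nu}}\,\e^{-1/\nu}+O(\e^{-\delta}).
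$$
If $C$ is real-analytic or the system has full rank, the remainder is $O(\log\frac1\e)$.
\end{thm}

Since
$$
\int_0^{\e_0}\frac{2s^{1-1/\nu}}{s^2+\e^2}\,ds=\frac\pi{\sin\frac\pi{2\nu}}\,\e^{-1/\nu}+O(1),
$$
Theorem~\ref{t:2} follows by inserting~\eqref{eq:weyl} into the next lemma.

\begin{lem}\label{l:det}
If $C_4$ has constant rank, then
$$
\log q(b,\e)=\int_0^{\e_0}\frac{2sN(s)}{s^2+\e^2}\,ds+O(\log\tfrac1\e).
$$
\end{lem}
\begin{proof}
Replace $\e^2$ by a small complex number $\zeta\ne0$. Because $C_4$ has constant rank, $A$, $R$ and $\zeta\Gamma$ are holomorphic near $\zeta=0$, uniformly in $t$. Write $x=(x_1,x_2)$ and $z=Lx=(z_1,z_2)$. By~\eqref{eq:adj}, the equation $(\oD^*\oD+\zeta)x=0$ is equivalent to $x_2=Q(C_2^*z_1-C_4^*C_3x_1)$ together with
$$
\dot x_1=Ax_1+\Gamma z_1,\quad \dot z_1=Rx_1-A^\top z_1,\qquad x_1(a)=z_1(a),\quad z_1(b)=0 .
$$
Let $(\Phi,\Psi)$ be the matrix solution of these differential equations with $\Phi(a)=\Psi(a)=I$. Put $\Delta(\zeta)=\det\Psi(b,\zeta)$.

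For $\zeta=\e^2$ we have $\Phi=k\Psi$ and $\dot\Psi=(Rk-A^*)\Psi$. Hence
$$
\log\Delta(\e^2)=\log q(b,\e)+O(1).
$$
For complex $\zeta$, Gronwall's inequality for $(|\zeta|^{1/2}\Phi,\Psi)$ gives $|\Delta(\zeta)|\le\exp(c|\zeta|^{-1/2})$.

The zeros of $\Delta$ near $0$ are the points $-\sigma_j^2$, where $\sigma_j$ are the small positive eigenvalues of $|\oD|$. The multiplicity of $\sigma_j$ is $\dim\ker\Psi(b,-\sigma_j^2)$. We check that this is also the order of the zero. For solutions $x,\tilde x$ that satisfy the condition at $a$ and have real parameters $\zeta,\tilde\zeta$, integration by parts gives
$$
(x_1(b),\tilde z_1(b))-(z_1(b),\tilde x_1(b))=(\tilde\zeta-\zeta)\int_a^b(x,\tilde x)\,dt .
$$
So at $t=b$ we have $\Phi^*\Psi=\Psi^*\Phi$ and $\Phi^*\partial_\zeta\Psi-\Psi^*\partial_\zeta\Phi>0$. Suppose that $v\ne0$, $\Psi v=0$ and $\partial_\zeta\Psi\,v=\Psi v'$. Then $0<(\Phi^*\Psi v',v)=(\Phi v',\Psi v)=0$, which is impossible. Thus $\partial_\zeta\Psi$ maps $\ker\Psi$ isomorphically onto the cokernel of $\Psi$, and the order of the zero is $\dim\ker\Psi$.

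By Lemma~\ref{l:red}, the product $\Pi(w)=\prod_{\sigma_j\le\e_0}(1+\sigma_j^2w)$ is entire of order at most $1/2$. The quotient $\Delta(1/w)/\Pi(w)$ is holomorphic and has no zeros for large $|w|$. It therefore equals $w^je^{\psi(w)+O(1/w)}$, with $j$ an integer and $\psi$ entire. By the bound on $\Delta$, the entire function $\Pi e^\psi$ has order at most $1/2$. Hadamard's theorem shows that $\psi$ is constant. Consequently
$$
\log q(b,\e)=\sum_{\sigma_j\le\e_0}\log(1+\sigma_j^2/\e^2)+O(\log\tfrac1\e),
$$
and this sum equals the stated integral.
\end{proof}

A change of rank at a single point can produce an exponent that belongs to no block.

\begin{thm}\label{t:3}
Let $p\ge2$ be an integer and consider on $[0,1]$ the system
$$
Lx=(\dot x_1-x_2,\ \dot x_2-x_3,\ x_1,\ t^px_2).
$$
Its only nonzero ranks are $d_1(t)=1$ for $t>0$ and $d_2(0)=1$. Nevertheless
$$
\log q(1,\e)=\frac1{(p+1)\e}+\gamma_p\,\e^{-\frac{p-1}{2p}}+O(\log\tfrac1\e),
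$$
where $\gamma_p=2^{\frac{p+1}{2p}}\int_0^\infty(\sqrt{1+s^{2p}}-s^p)\,ds>0$. For $p=2$ this is also the expansion for a constant system of index five. For $p\ge4$ the function $N$ has no expansion of the form~\eqref{eq:weyl}, whatever the choice of $\mu$ and $\omega_\nu$.
\end{thm}
\begin{proof}
Here $C_4=0$ and $Ku=(J^2u,t^pJu)$, so the ranks are read off from~\eqref{eq:jet}. Further,
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\Gamma=\diag(1,g),\qquad R=\diag(r_1,r_2),
$$
with $g=1+\e^{-2}$, $r_1=1+\e^2$ and $r_2=t^{2p}+\e^2$. For $2\times2$ matrices, $\tr(Rk)k-kRk=\det k\cdot\diag(r_2,r_1)$. Hence the Pl\"ucker coordinates $(y_0,\dots,y_4)=q\cdot(1,k_{11},k_{12},k_{22},\det k)$ satisfy the linear system $\dot y=\mathcal My$ given by
$$
\begin{gathered}
\dot y_0=r_1y_1+r_2y_3,\qquad \dot y_1=y_0+2y_2+r_2y_4,\qquad \dot y_2=y_3,\\
\dot y_3=gy_0+r_1y_4,\qquad \dot y_4=gy_1+y_3,\qquad y(0)=(1,1,0,1,1).
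\end{gathered}
$$
Its coefficients are nonnegative, so all $y_j$ are nonnegative and nondecreasing.

We use an approximate Perron vector. For $\e<1$ put
$$
\lambda=\sqrt{t^{2p}\e^{-2}+2\e^{-1}},\qquad
\ell=\bigl(1,\ \e\lambda,\ 2\e,\ \e^2\lambda,\ \e(t^{2p}+\e)\bigr).
$$
The five ratios $(\mathcal M^*\ell)_j/(\lambda\ell_j)$ are
$$
1+\e+\e^2,\qquad1+\e^2,\qquad1,\qquad1+\e,\qquad1+\frac{\e^2+\e^3}{t^{2p}+\e},
$$
and all of them lie in $[1,1+2\e]$. Also $\e\lambda\le\sqrt3$ and $0\le\dot\ell_j/\ell_j\le\frac d{dt}\log(t^{2p}+\e)$. Therefore
$$
\lambda\le\frac d{dt}\log(\ell,y)\le\lambda+2\sqrt3+\frac d{dt}\log(t^{2p}+\e),
$$
so $\log(\ell,y)(t)=\int_0^t\lambda+O(\log\frac1\e)$ uniformly in $t$.

Clearly $y_0\le(\ell,y)$. In the other direction, $\dot y_j\ge y_{j+1}$ for $j\le3$, so $y_0(1)\ge\e^jy_j(1-\e)/j!$ for $j\le4$. Since $\ell$ is bounded, $y_0(1)\ge c^{-1}\e^4(\ell,y)(1-\e)$. As $\int_{1-\e}^1\lambda\le\sqrt3$, we conclude that
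$$
\log q(1,\e)=\int_0^1\lambda\,dt+O(\log\tfrac1\e).
$$
The substitution $t=(2\e)^{1/(2p)}s$ gives $\int_0^1(\lambda-t^p/\e)\,dt=\gamma_p\e^{-(p-1)/(2p)}+O(1)$. This proves the expansion.

For $p=2$, apply Theorem~\ref{t:2} to the direct sum of the chains~\eqref{eq:chain} with $(\nu,\omega)=(1,\frac13)$ and $(\nu,\omega)=(4,\gamma_2\sin\frac\pi8)$. For $p\ge4$ the exponent $\frac{p-1}{2p}$ lies strictly between $\frac13$ and $\frac12$, so~\eqref{eq:weyl} would contradict Lemma~\ref{l:det}.
\end{proof}

We finish with three examples.

{\par\noindent\bf Example~1.} Let $F=\diag(1,0)$ and $C=\bigl(\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\bigr)$, as in~\cite[Example 1]{zhuk}. Then $M_1=-C_3C_2=1$ and $\mu=2$. Hence
$$
N(\e)=\frac{b-a}{\pi\e}+O(1),\qquad\log q(b,\e)=\frac{b-a}\e+O(\log\tfrac1\e).
$$
The second formula agrees with the explicit expression for $q$ found there.

{\par\noindent\bf Example~2.} Let $Lx=(\dot x_1+tx_3,\ \dot x_2-x_3,\ x_1+tx_2)$. Then $K=tJ-Jt=J^2$, the index is three, and
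$$
N(\e)=\frac{b-a}{\pi\sqrt\e}+O(1).
$$
If the coefficients are frozen at any point, then $K=0$ and $N$ is bounded. So~\eqref{eq:weyl} cannot be obtained by integrating the formula for constant coefficients over $t$.

{\par\noindent\bf Example~3.} Let $Lx=(\dot x_1-\beta(t)x_2,\ \alpha(t)x_1)$, so that $K=\alpha J\beta$. Take disjoint intervals that follow one another and accumulate at $b$. Let $\beta$ be a sum of nonzero nonnegative bumps, one inside the left half of each interval, and let $\alpha$ be a similar sum over the right halves. Choose the heights so small that $\alpha$ and $\beta$ are smooth.

Then $\alpha\beta^{(j)}\equiv0$ for all $j$, so $K\in\cA J^l$ for every $l$. By Lemma~\ref{l:fac}, all $d_\nu$ vanish identically. On the other hand, testing $K$ on the bumps gives an infinite triangular matrix with nonzero diagonal, so $K$ has infinite rank. By Lemma~\ref{l:red}, $\rho(\e)=N(\e)\to\infty$. Thus the remainder in Theorem~\ref{t:1} can be unbounded when the system is neither analytic nor of full rank.

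\begin{thebibliography}{9}
\bibitem{zhuk} S.~Zhuk, On some properties of linear mapping induced by linear descriptor differential equation, arXiv:0705.3365 (2007).
\bibitem{elm} D.~Est\'evez Schwarz, R.~Lamour, R.~M\"arz, The common ground of DAE approaches. An overview of diverse DAE frameworks emphasizing their commonalities, arXiv:2412.15866 (2024).
\bibitem{hm} M.~Hanke, R.~M\"arz, Questions concerning differential-algebraic operators: Toward a reliable direct numerical treatment of differential-algebraic equations, arXiv:1903.08919 (2019).
\bibitem{jo} A.~Jameson, R.~E.~O'Malley, Cheap control of the time-invariant regulator, Appl. Math. Optim. 1 (1975), 337--354.
\bibitem{kw} H.~Kwakernaak, Asymptotic root loci of multivariable linear optimal regulators, IEEE Trans. Automat. Control 21 (1976), 378--382.
\bibitem{koz} A.~Kozhevnikov, Asymptotics of the spectrum of Douglis--Nirenberg elliptic operators on a compact manifold, Math. Nachr. 182 (1996), 261--293.
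\bibitem{bw} H.~Blazhko, M.~Wojtylak, A perturbation method for index detection for linear matrix pencils, arXiv:2603.21771 (2026).
\bibitem{kato} T.~Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.
\bibitem{sil} L.~M.~Silverman, Inversion of multivariable linear systems, IEEE Trans. Automat. Control 14 (1969), 270--276.
\end{thebibliography}
\end{document}
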